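# Gradients at polylogarithmic overhead for quantum circuits with maximally mixed inputs or rank-one generators

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bowles, Wierichs and Park obtained backpropagation scaling for parameterised quantum circuits by imposing commutation relations on the gates. We show that, up to polylogarithmic factors, no such relations are needed in two settings: Pauli rotations acting on a maximally mixed input, and rank-one phase gates acting on a pure input. The depth, the parameter values and the known fixed gates are arbitrary. For such a circuit with $T$ gates, we construct an unbiased gradient estimator whose variance, averaged over components, is at most $1/M$. Its expected cost is $MT\operatorname{polylog}T$ quantum and classical operations, and it needs at most twice the original number of qubits plus $O(\log T)$. A second algorithm estimates every component to any fixed accuracy with polylogarithmic overhead in time and qubits. Both follow from a result that holds for all quantum circuits: the return amplitudes at all $T$ intermediate times can be estimated, at fixed accuracy, in nearly linear time. Pauli rotations on a pure input are not covered.

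## 1 Introduction

A classical computation and its gradient cost about the same. For a quantum circuit with $n$ parameters, the parameter-shift rule makes the gradient about $n$ times more expensive than the cost function.

Bowles, Wierichs and Park [1] closed this gap for families of circuits with commuting generators. For their more expressive commuting-block circuits, the overhead grows with the number of blocks. They asked how much expressivity is compatible with fast gradients. Chinzei et al. [2] showed that expressivity limits how many gradient observables of a deep circuit can be measured simultaneously. Other constructions also rely on particular architectures [3, 4].

The methods available for general circuits each carry a large cost. Coherent gradient estimation reaches error $\epsilon$ with $\tilde O(\sqrt n/\epsilon)$ circuit executions and $\tilde O(n)$ additional qubits [5, 6]. Abbas et al. [7] used shadow tomography to make the gate count nearly linear in $n$, but their overhead grows with the number of qubits and their classical computation is exponential. Polynomial-time shadow tomography removes the exponential cost but gives up the nearly linear gate count [8].

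Here we obtain polylogarithmic overhead, in both quantum and classical time, for circuits of unrestricted depth and with unrestricted fixed gates (Sec. 3). To our knowledge this is the first such result. The variance is governed by the purity of the input multiplied by the rank of the generators. This product equals one for standard costs in gate synthesis, for supervised learning on uniformly distributed bit strings, and for pure-state circuits with Grover-type phase gates (Sec. 5). The trainable part of the circuit can be universal.

The main technical result (Sec. 4) is an algorithm that estimates the return amplitude of an arbitrary circuit after every gate. For each stretch of the circuit it learns a short classical description from which the amplitudes in that stretch can be regenerated without running the earlier gates. It then halves the stretches and repeats.

Several ingredients are borrowed. The hierarchy is in the spirit of the fast multipole method [9]. The descriptions use Kaczmarz's iteration [10], which has previously been implemented coherently to solve linear systems [11]. Inequality (5) is the known energy bound for least-mean-squares filters [12], and we remove bias by randomised telescoping [13]. Our second algorithm follows Ref. [7] in combining online learning with the threshold search of Bădescu and O'Donnell [14], but replaces their exponentially large hypothesis by a hierarchy of small ones.

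## 2 Backpropagation scaling with polylogarithmic overhead

We consider cost functions

$$C(\boldsymbol\theta)=\langle\Psi|U^\dagger(\boldsymbol\theta)\,\mathcal H\,U(\boldsymbol\theta)|\Psi\rangle,\qquad U(\boldsymbol\theta)=V_n e^{-i\theta_nG_n/2}\cdots V_1e^{-i\theta_1G_1/2}V_0 .\tag{1}$$

The unitary $U$ acts on $N$ system qubits, and the $V_j$ are arbitrary fixed circuits. The observable $\mathcal H$ is a Hermitian unitary given by a circuit. It may act on further qubits as well as on the system.

Let $q$ be the total number of qubits. Let $T\ge\max(n,q)$ be the total number of gates in $U$, in $\mathcal H$ and in the preparation of $|\Psi\rangle$. Estimating $C$ with variance $1/M$ by sampling takes time $O(MT)$.

We ask for the gradient at the same precision, with time and qubits increased by polylogarithmic factors. Precision will mean either the variance of an unbiased estimator, as in Ref. [1], or the largest error of any component, as in Ref. [7]. In the first case we bound a weighted average of the variances, whereas Ref. [1] bounds each one. Both references require a logarithmic overhead.

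All circuits are known gate by gate. A gate is any unitary on a bounded number of qubits. Time counts gates, measurements and classical operations on real numbers, all taken to be exact.

## 3 Balanced circuits

We allow the following inputs and generators.

* **Input.** The first $k$ system qubits start in $|0\rangle$. Each remaining system qubit forms a Bell pair with a reference qubit. The observable may act on the system, these reference qubits, and ancillas prepared in $|0\rangle$.
* **Generators.** Each $G_j$ is the tensor product of $|0\rangle\langle0|$ on some $a_j\ge0$ qubits with a Pauli string on the others. A rotation involving $w$ qubits counts as $w$ gates. It can be implemented with $O(w)$ gates and one work qubit [15].

**Definition 1.** Let $\rho$ be the reduced input state of the system. The *imbalance* of the circuit is

$$K=\operatorname{Tr}(\rho^2)\,\max_j\operatorname{Tr}(G_j^2)=2^{\,k-\min_j a_j}.$$

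The circuit is *balanced* if $K=O(1)$.

Pauli rotations on a maximally mixed input have $k=a_j=0$. Rank-one generators on a pure input have $k=a_j=N$. In both cases $K=1$.

**Theorem 1.** Consider a circuit of the form (1) with imbalance $K$, at any $\boldsymbol\theta$.

(a) For any $M\ge1$ and any prescribed probability vector $\pi$, there is an unbiased estimator $\hat g$ of $\nabla C$ with

$$\sum_j\pi_j\operatorname{Var}(\hat g_j)\le K/M .$$

It takes expected time $MT\operatorname{polylog}T$ and uses $2q+O(\log T)$ qubits.

(b) For $\epsilon,\delta\in(0,1/2)$, there is an estimator satisfying $\max_j|\hat g_j-\partial_jC|\le\epsilon\sqrt K$ with probability at least $1-\delta$. It takes time $T\operatorname{poly}(\log(T/\delta),1/\epsilon)$ and uses $q\operatorname{poly}(\log(T/\delta),1/\epsilon)$ qubits.

We derive this from a statement about arbitrary circuits.

**Theorem 2.** Consider any circuit of $T$ gates on $q=O(T)$ qubits. Let $W_j$ be the product of its first $j$ gates, and put $f_j=\operatorname{Re}\langle0|W_j|0\rangle$.

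(a) For any $M\ge1$, there is an unbiased estimator of $(f_1,\dots,f_T)$ whose variances have mean at most $1/M$. It takes expected time $MT\operatorname{polylog}T$ and uses $q+O(\log T)$ qubits.

(b) All the $f_j$ can be estimated to error $\epsilon$, with probability at least $1-\delta$, using the resources in Theorem 1(b).

*Proof of Theorem 1*—Let $U_j$ be the part of $U$ up to and including rotation $j$. Differentiating (1) gives

$$\partial_jC=\operatorname{Re}\langle\Psi|U_j^\dagger G_jU_j|\chi\rangle,\qquad|\chi\rangle=iU^\dagger\mathcal HU|\Psi\rangle .\tag{2}$$

Add reference qubits in state $|0\rangle$ for the first $k$ system qubits. Let $|\Phi\rangle$ consist of $N$ Bell pairs, with all ancillas in $|0\rangle$. Then $|\Psi\rangle=2^{k/2}\Pi|\Phi\rangle$, where $\Pi$ projects the new reference qubits onto $|0\rangle$. No operator in (2) acts on those qubits, so we may replace $\langle\Psi|$ by $2^{k/2}\langle\Phi|$.

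Bell pairs satisfy $\langle\Phi|(U_j^\dagger\otimes\mathbb I)=\langle\Phi|(\mathbb I\otimes\bar U_j)$, where the bar denotes complex conjugation. Also $(G_j\otimes\mathbb I)|\Phi\rangle=2^{-a_j/2}B_j|\Phi\rangle$, where the unitary $B_j$ turns $a_j$ Bell pairs into $|00\rangle$ and applies the Pauli string. Hence

$$\partial_jC=2^{(k-a_j)/2}\operatorname{Re}\langle\Phi|B_j^\dagger(U_j\otimes\bar U_j)|\chi\rangle .\tag{3}$$

Now build a circuit that first maps $|\Phi\rangle$ to $|\chi\rangle$ and then runs $U\otimes\bar U$, with $B_j^\dagger$ followed by $B_j$ inserted after rotation $j$. It has $T'=O(T)$ gates, and we may take $T'\ge n$. Change basis on each system–reference pair so that $|\Phi\rangle$ becomes $|0\rangle$. The gates still act on a bounded number of qubits.

By (3), $\partial_jC$ is the real part of the return amplitude just after $B_j^\dagger$, multiplied by a known factor of at most $\sqrt K$. Part (b) follows from Theorem 2(b).

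For part (a), insert $\lfloor\pi_jT'\rfloor+1$ identity gates after $B_j^\dagger$, and average the estimates at these positions. The new circuit has at most $3T'$ gates. The variance of an average is at most the average of the variances, so Theorem 2(a) gives $\sum_j\pi_j\operatorname{Var}(\hat g_j)\le3K/M$. Replacing $M$ by $3M$ completes the proof. ∎

## 4 Estimating all return amplitudes

We now prove Theorem 2(a). Part (b) is proved in App. B.

Storing real and imaginary parts with one extra qubit makes every gate real. We also pad the circuit so that $T=2^L\ge2$, and write $P=L+1$. Define the real unit vectors

$$v_j=W_j^{\mathsf T}|0\rangle,\qquad v_0=|0\rangle,\qquad\text{so that}\quad f_j=\langle v_j,v_0\rangle .$$

### 4.1 Kaczmarz filters

Fix an interval $I$ of times, a set $S\subseteq I$ of *taps*, a step $\alpha\in(0,1]$ and an input $z\in\mathbb R^S$. The *filter* maintains a vector $d$. It visits the times $j\in I$ in increasing order and performs

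$$x_j=\langle v_j,d\rangle,\qquad d\leftarrow d+\alpha(z_j-x_j)v_j\ \ \text{ if }j\in S .\tag{4}$$

When $d$ starts at zero, we write the output as $x=Q_\alpha z\in\mathbb R^I$. A vector on $I$ is restricted to $S$ when used as an input, and $\|\cdot\|_S$ denotes the Euclidean norm on $S$.

For $j\in I$ and $b\in S$, set $\Gamma_{jb}=\langle v_j,v_b\rangle$ if $b<j$, and $\Gamma_{jb}=0$ otherwise. Let $\Gamma_S$ consist of the rows in $S$. Solving (4) gives $Q_\alpha=\alpha\Gamma(1+\alpha\Gamma_S)^{-1}$. In particular, $1-Q_\alpha=(1+\alpha\Gamma_S)^{-1}$ on $S$.

**Lemma 1.** Let $w$ be any vector and put $y_j=\langle v_j,w\rangle$. Over any stretch of the filter,

$$\|w-d_{\rm end}\|^2+\alpha\|x-y\|_S^2\le\|w-d_{\rm start}\|^2+\alpha\|z-y\|_S^2 .\tag{5}$$

Consequently:

1. $\|Q_\alpha z\|_S\le\|z\|_S$.
2. Every row of $Q_\alpha$ has squared norm at most $\alpha$.
3. Every column of $Q_\alpha$, restricted to $S$, has squared norm at most $\alpha$.
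4. $\|Q_\alpha z-f\|_S^2\le1/\alpha+\|z-f\|_S^2$.

*Proof*—At a tap, put $u=y_j-x_j$ and $\zeta=z_j-y_j$. The update changes $\|w-d\|^2$ by

$$-2\alpha u(u+\zeta)+\alpha^2(u+\zeta)^2\le\alpha(\zeta^2-u^2).$$

Summing over taps proves (5). Items 1 and 2 follow with $w=0$, using $|x_j|\le\|d\|$ for item 2. A unit input at $b$ creates $d=\alpha v_b$, so applying (5) with $w=0$ to the times after $b$ gives item 3. Item 4 is the case $w=v_0$. ∎

We will use the ladder of steps

$$\gamma=P^{-4},\qquad\alpha_i=2^{i-L}\gamma\quad(0\le i\le L+1).$$

Put $R_0=1$ and $R_i=(1-Q_{\alpha_{i-1}})/2$ for $i\ge1$. The resolvent identity gives $Q_{\alpha_i}-Q_{\alpha_{i-1}}=Q_{\alpha_i}R_i$, and therefore

$$Q_\gamma=\sum_{i=0}^LQ_{\alpha_i}R_i .\tag{6}$$

The vectors $\sqrt{\alpha_i}R_if$ have bounded norm on $S$, whatever the number of taps. They can therefore be stored as quantum amplitudes and measured. By (6), they determine $Q_\gamma f$, which approximates $f$.

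### 4.2 The estimator

Fix a power of two $s$. At level $\ell=0,\dots,L$, divide the times into consecutive blocks of length $m_\ell=T/2^\ell$. Draw independent uniform numbers $\omega_j\in[0,1]$ once, and set

$$p_\ell=\min(1,s/m_\ell),\qquad S_\ell=\{j:\omega_j\le p_\ell\},\qquad\tau_\ell=p_\ell m_\ell=\min(s,m_\ell).$$

Take $p_{L+1}=1$. Filters at level $\ell$ use the taps $S_\ell$ and restart from zero in each block.

Start with $y^{(0)}=f$. At level $\ell$, the algorithm obtains classical estimates

$$\hat z_i^{(\ell)}=R_iy^{(\ell)}+\nu_i^{(\ell)}\quad\text{on }S_\ell,\qquad0\le i\le L+1 .\tag{7}$$

Conditional on $\omega$ and all earlier outcomes, each noise vector has mean zero and covariance at most $\mathbb I/(s\alpha_i)$. Lemma 2 below supplies these estimates.

The next signal is defined by

$$y^{(\ell+1)}=\sum_{i=0}^LQ'_{\alpha_i/\kappa}\big(\kappa\hat z_i^{(\ell)}\big),\qquad\kappa=p_{\ell+1}/p_\ell\in\{1,2\}.\tag{8}$$

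Here $Q'$ uses the blocks of level $\ell$ but the taps $S_{\ell+1}$, and $\hat z_i^{(\ell)}$ is extended by zeros. The signals $y^{(\ell)}$ are never computed classically. Only the vectors $\hat z_i^{(\ell)}$ are stored.

Let $\ell_*$ be the first level with $p_\ell=1$. The output is

$$\hat f=2\sum_{\ell=\ell_*}^L\hat z_{L+1}^{(\ell)} .\tag{9}$$

**Lemma 2.** The estimates (7) can be obtained with $q+O(\log T)$ qubits. Level $0$ takes time $sT\operatorname{polylog}T$. Level $\ell+1$ takes time

$$\operatorname{polylog}(T)\Big(T+s\,m_\ell\sum_{i=0}^L\alpha_i\|\hat z_i^{(\ell)}\|^2\Big).$$

The circuits are given in App. A. After level $0$, each shot runs through a single block of the original circuit, at most twice.

### 4.3 Error of the estimator

Write $\|y\|_*^2=\frac1T\mathbb E\sum_jy_j^2$.

**Lemma 3.** We have $\|\hat f-f\|_*^2=O(P^6/s)$, and $\hat f$ is unbiased if $s\ge T$. Moreover, for $i\le L$,

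$$\alpha_i\,\mathbb E\|\hat z_i^{(\ell)}\|^2=O(P^2T/m_\ell).\tag{10}$$

*Proof*—For fixed $\omega$, all vectors in (7)–(9) are affine functions of the noise. Distinct noise vectors are uncorrelated. Expected squared norms can therefore only increase if we replace the noise by independent Gaussian entries of variance $1/(s\alpha_i)$, independent of $\omega$. We prove the bounds in this model.

Call a vector *predictable* if its entry $j$ depends only on the $\omega_b$ and the noise entries with $b<j$. By (4), all the signals and filter outputs below are predictable. For a predictable vector $y$,

$$\mathbb E\|y\|_{S_\ell}^2=p_\ell T\|y\|_*^2 .\tag{11}$$

Put $e_\ell=\|y^{(\ell)}-f\|_*$, and omit the level index for now. Summing item 4 of Lemma 1 over the $T/m$ blocks and using (11) gives

$$\|Q_\alpha y-f\|_*^2\le e^2+\frac1{\alpha\tau}.\tag{12}$$

The triangle inequality then gives $\|R_iy\|_*\le e+(\alpha_i\tau)^{-1/2}$ for $i\ge1$. This also holds for $i=0$, because $|f_j|\le1$ and $\alpha_0\tau\le1$. Hence, for $i\le L$,

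$$h_i^2:=\frac{\alpha_i\,\mathbb E\|\hat z_i\|^2}{pT}=\alpha_i\|R_iy\|_*^2+\frac1s\le2\gamma e^2+\frac3\tau .\tag{13}$$

Let $x_i=Q_{\alpha_i}\hat z_i$. By (6), $\sum_{i\le L}x_i=Q_\gamma y+\sum_{i\le L}Q_{\alpha_i}\nu_i$. By item 2, each entry of $Q_{\alpha_i}\nu_i$ has variance at most $1/s$. Together with (12), this yields

$$\Big\|\sum_{i\le L}x_i-f\Big\|_*\le e+\frac{P^2}{\sqrt\tau}+\frac P{\sqrt s}.\tag{14}$$

If $\kappa=1$, the sum on the left is $y^{(\ell+1)}$.

Suppose instead that $\kappa=2$. On $S_{\ell+1}$, define $\xi_j=-1$ at the old taps and $\xi_j=+1$ at the new ones. Comparing the updates (4) one tap at a time shows that

$$x_i=Q'_{\alpha_i/2}(2\hat z_i+\xi x_i),$$

where $\xi x_i$ is the entrywise product. Thus $y^{(\ell+1)}=\sum_i\big(x_i-Q'_{\alpha_i/2}(\xi x_i)\big)$.

Conditional on $S_{\ell+1}$, the matrix $Q'$ is fixed, and each $\xi_j$ is a fair sign independent of everything at earlier times. Distinct entries of $\xi x_i$ are therefore uncorrelated and have mean zero. Applying (11) with item 3, and then (11) with item 1, gives

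$$\|Q'_{\alpha_i/2}(\xi x_i)\|_*^2\le\frac{\alpha_i}2\|x_i\|_*^2\le\frac{h_i^2}2 .\tag{15}$$

Combining (13)–(15) and using $\sqrt\gamma=P^{-2}$, we find for either value of $\kappa$ that

$$e_{\ell+1}\le\Big(1+\frac1P\Big)e_\ell+\frac{4P^2}{\sqrt{\tau_\ell}} .$$

Since $e_0=0$ and $\tau_\ell$ is nonincreasing, $e_\ell\le11P^3/\sqrt{\tau_\ell}$. Substituting this into (13) proves (10).

It remains to examine the output. For $\ell\ge\ell_*$ we have $\kappa=1$ and $2R_{L+1}=1-Q_\gamma$, so

$$2\hat z_{L+1}^{(\ell)}=y^{(\ell)}-y^{(\ell+1)}+2\nu_{L+1}^{(\ell)}+\sum_{i\le L}Q_{\alpha_i}\nu_i^{(\ell)} .$$

A filter on a block of length one outputs zero, so $y^{(L+1)}=0$. The sum (9) therefore telescopes to $y^{(\ell_*)}$ plus noise of mean zero and variance $O(P^5/s)$ per entry.

If $s<T$, then $\tau_{\ell_*}=s$, which gives the error bound. If $s\ge T$, then $\ell_*=0$ and $y^{(\ell_*)}=f$. The telescoping identity also holds for the actual noise, so in this case $\hat f$ is unbiased. ∎

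### 4.4 Cost and removal of the bias

By Lemma 2 and (10), the estimator takes expected time $sT\operatorname{polylog}T$.

Let $\hat f^{[r]}$, for $r=0,\dots,L$, be independent runs with $s=2^rs_0$. The last of these is unbiased. Draw independent Bernoulli variables $D_r$ with means $2^{-r}$, and return

$$\tilde f=\hat f^{[0]}+\sum_{r=1}^L2^rD_r\big(\hat f^{[r]}-\hat f^{[r-1]}\big).$$

Averaging over the $D_r$ gives $\hat f^{[L]}$, so $\tilde f$ is unbiased. By Lemma 3,

$$\|\tilde f-f\|_*^2\le\|\hat f^{[L]}-f\|_*^2+\sum_{r=1}^L2^r\|\hat f^{[r]}-\hat f^{[r-1]}\|_*^2=O(P^7/s_0).$$

Run $r$ is needed with probability at most $2^{1-r}$, and we execute it only then. The expected time is thus $s_0T\operatorname{polylog}T$. Choosing a power of two $s_0=\Theta(P^7M)$ proves Theorem 2(a). ∎

## 5 Explicit examples of balanced circuits

All the following costs have $K=1$. In the first three, $U$ may be any circuit of fixed gates and Pauli rotations.

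**Gate synthesis.** Let $Y$ be a target circuit, and let $\mathcal H$ be the reflection about $(Y\otimes\mathbb I)|\Phi\rangle$. Then

$$C=2\cdot4^{-N}|\operatorname{Tr}(Y^\dagger U)|^2-1,$$

which is the Hilbert–Schmidt cost of variational compiling [16] up to an affine map.

**Supervised learning on uniform inputs.** Take $\mathcal H=\sum_x\mathcal H_x\otimes|x\rangle\langle x|$, so that the reference qubits control the observable. Then

$$C=\mathbb E_x\langle x|U^\dagger\mathcal H_xU|x\rangle,$$

with $x$ uniform in $\{0,1\}^N$. If a given circuit computes the labels $h(x)$, the choice $\mathcal H_x=(-1)^{h(x)}Z_1$ gives the mean classification margin.

**Infinite-temperature correlators.** For Pauli strings $A$ and $B$, the observable $B\otimes A^{\mathsf T}$ gives $C=2^{-N}\operatorname{Tr}(AU^\dagger BU)$. Estimating such quantities to inverse-polynomial accuracy is complete for the one-clean-qubit model [17], for which no efficient classical simulation is known.

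**Pure states with rank-one phase gates.** The fixed gates can conjugate $|0\rangle\langle0|^{\otimes N}$ into the projector onto any efficiently preparable state $|\phi_j\rangle$. Theorem 1 therefore covers arbitrary pure-state circuits whose trainable gates are $\exp(-i\theta_j|\phi_j\rangle\langle\phi_j|/2)$.

## 6 Discussion

Theorem 1 is consistent with the known obstructions. The trade-off of Ref. [2] concerns simultaneously measurable gradient observables, and our circuits are not restricted to such measurements. The single-copy lower bound of Ref. [7] concerns copies of an unknown input, whereas we use a circuit that prepares the input.

The result has three main limitations. First, Pauli rotations on a pure input have $K=2^N$, so we obtain nothing useful for a typical variational eigensolver. Second, part (a) bounds an average of the variances and the expected running time. Part (b) controls every component, but its dependence on $1/\epsilon$ is worse than quadratic. Third, the powers of $\log T$ are large and the circuits require coherent control, so the improvement is asymptotic.

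At high precision, $M\gg n$, the methods of Refs. [5, 6] remain faster than ours, although they use more qubits.

## 7 Outlook

For balanced circuits, expressivity and nearly linear-time gradients are compatible at any depth. This suggests that the input ensemble and the rank of the generators deserve as much attention in model design as the commutation relations between gates. It remains open whether a single estimator can combine the $1/M$ scaling of part (a) with a guarantee for every component, and how far the logarithmic factors can be reduced.

## References

1. J. Bowles, D. Wierichs and C.-Y. Park, *Backpropagation scaling in parameterised quantum circuits*, Quantum 9, 1873 (2025).
2. K. Chinzei, S. Yamano, Q. H. Tran, Y. Endo and H. Oshima, *Trade-off between gradient measurement efficiency and expressivity in deep quantum neural networks*, arXiv:2406.18316.
3. B. Coyle et al., *Training-efficient density quantum machine learning*, arXiv:2405.20237.
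4. I. Kerenidis, *Scalable quantum machine learning: trainability, expressivity and efficiency*, arXiv:2607.24014.
5. A. Gilyén, S. Arunachalam and N. Wiebe, *Optimizing quantum optimization algorithms via faster quantum gradient computation*, SODA (2019).
6. W. J. Huggins et al., *Nearly optimal quantum algorithm for estimating multiple expectation values*, arXiv:2111.09283.
7. A. Abbas et al., *On quantum backpropagation, information reuse, and cheating measurement collapse*, arXiv:2305.13362.
8. *The One and the Many: Polynomial-Time Shadow Tomography*, arXiv:2612.32995.
9. L. Greengard and V. Rokhlin, *A fast algorithm for particle simulations*, J. Comput. Phys. 73, 325 (1987).
10. S. Kaczmarz, *Angenäherte Auflösung von Systemen linearer Gleichungen*, Bull. Int. Acad. Polon. Sci. Lett. A 35, 355 (1937).
11. C. Shao and H. Xiang, *Row and column iteration methods to solve linear systems on a quantum computer*, Phys. Rev. A 101, 022322 (2020).
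12. B. Hassibi, A. H. Sayed and T. Kailath, *$H^\infty$ optimality of the LMS algorithm*, IEEE Trans. Signal Process. 44, 267 (1996).
13. C.-H. Rhee and P. W. Glynn, *Unbiased estimation with square root convergence for SDE models*, Oper. Res. 63, 1026 (2015).
14. C. Bădescu and R. O'Donnell, *Improved quantum data analysis*, STOC (2021).
15. A. Barenco et al., *Elementary gates for quantum computation*, Phys. Rev. A 52, 3457 (1995).
16. S. Khatri et al., *Quantum-assisted quantum compiling*, Quantum 3, 140 (2019).
17. E. Knill and R. Laflamme, *Power of one bit of quantum information*, Phys. Rev. Lett. 81, 5672 (1998).

## A Proof of Lemma 2

### A.1 Running a filter coherently

Add a port register with a basis state $|\star\rangle$ and two basis states $|j,1\rangle,|j,2\rangle$ for each tap $j$. At time $j$, we represent the filter vector $d$ by the component $(W_jd)\otimes|\star\rangle$. The input is represented by $\sum_j\sqrt\alpha\,z_j|0\rangle|j,1\rangle$.

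Advance through the interval by applying the circuit gates, controlled on the port being $|\star\rangle$. At tap $j$, the amplitudes of $|0\rangle|\star\rangle$ and $|0\rangle|j,1\rangle$ are $x_j$ and $\sqrt\alpha z_j$. We transform them by

$$\begin{pmatrix}1-\alpha&\sqrt\alpha\\ \sqrt\alpha&0\end{pmatrix}.$$

This matrix has singular values $1$ and $\alpha$. It therefore extends to an orthogonal $3\times3$ matrix, with the initially empty state $|0\rangle|j,2\rangle$ as the third coordinate. It performs the update (4) and leaves amplitude $\sqrt\alpha x_j$ in port $(j,1)$.

One such *pass* thus implements the contraction

$$(d_{\rm start},\sqrt\alpha\,z)\mapsto(d_{\rm end},\sqrt\alpha\,x|_S)$$

as a block of a unitary. Flag qubits let us compose a bounded number of passes and restrict to chosen components in between.

To recognise the state $|0\rangle$ cheaply, we keep the Hamming weight of the circuit register in a counter. We subtract the weight of the affected qubits before each gate and add it back afterwards. A pass over $I$ then costs $|I|\operatorname{polylog}T$. The same bound covers preparing any known real unit vector on the ports, and resetting the qubits that the pass touches.

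### A.2 Measuring a vector of amplitudes

Suppose a circuit prepares a unit vector whose component on $D$ designated ports is $c\in\mathbb R^D$. We pad $D$ to a power of two.

Apply random signs and a Walsh–Hadamard transform to these ports. Their amplitudes become $\langle u_r,c\rangle$, where the $u_r$ are orthonormal and each is uniform on $\{\pm D^{-1/2}\}^D$. Use a control qubit to interfere this state with the uniform superposition of the designated ports. The outcome $(\pm,r)$ has probability

$$\tfrac14\big(\langle u_r,c\rangle\pm D^{-1/2}\big)^2 .$$

Return $\pm\sqrt D\,u_r$ on this outcome, and zero on all others. The mean is $c$. With $\sigma$ a uniform sign vector, the second moment is

$$\tfrac12\mathbb I+\tfrac12\mathbb E\big[\langle\sigma,c\rangle^2\sigma\sigma^{\mathsf T}\big]\preceq\tfrac12\mathbb I+\tfrac12\big(\|c\|^2\mathbb I+2cc^{\mathsf T}\big)\preceq2\mathbb I .$$

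Let $A$ be a bounded composition of passes and $b$ a known vector. It follows that $O(1+t\|b\|^2)$ shots give an unbiased estimate of $Ab$ with covariance at most $\mathbb I/t$. The classical work per shot is $D\operatorname{polylog}T$.

### A.3 Level zero

For $i\ge1$, put $\alpha=\alpha_{i-1}$. A filter started at $d=v_0$ with zero input has output $(1-Q_\alpha)f$. One pass therefore prepares $\sqrt{\alpha_i}R_if$ up to a constant factor, and $O(s)$ shots suffice.

For $i=0$, choose $j\in S_0$ uniformly and perform a Hadamard test for $f_j$. Return $|S_0|$ times the outcome in coordinate $j$, and zero elsewhere. This estimator is unbiased, with second moment $|S_0|\mathbb I\preceq\mathbb I/\alpha_0$. Averaging $s$ shots suffices.

### A.4 Later levels

Fix a block $I$ of level $\ell$ and one of its halves $J$. All filters in this subsection use the taps $S_{\ell+1}$, and superscripts indicate their intervals.

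Consider term $r$ of (8) on $I$. It equals

$$y=\beta^{-1/2}Q^I_\beta b,\qquad\beta=\alpha_r/\kappa,\qquad b=\sqrt{\kappa\alpha_r}\;\hat z_r^{(\ell)}|_I ,$$

where $b$ is classically known. We need to estimate $\sqrt{\alpha_i}R_i^J(y|_J)$.

If $\alpha_i\le2\beta$, this vector is

$$\sqrt{\alpha_i/\beta}\;R_i^J\big((Q_\beta^Ib)|_J\big).\tag{16}$$

If $\alpha_i>2\beta$, then $i\ge1$ and $\alpha:=\alpha_{i-1}>\beta$. Let $d$ be the vector held by the filter producing $y$ when it enters $J$. For $j\in J$,

$$y_j=\langle v_j,d\rangle+(\Gamma^Jc)_j,\qquad c=\sqrt\beta\,\big((1-Q^I_\beta)b\big)|_J .$$

Using $1-Q_\alpha^J=(1+\alpha\Gamma^J_S)^{-1}$, we obtain on the taps

$$\sqrt\alpha\,(1-Q^J_\alpha)y=\sqrt\alpha\,(1-Q^J_\alpha)\big(\langle v_j,d\rangle\big)_j+\sqrt{\beta/\alpha}\;Q_\alpha^J\Big(\big((1-Q_\beta^I)b\big)|_J\Big).\tag{17}$$

The first term vanishes if $J$ is the left half. Otherwise it is produced by a pass with step $\beta$ over the left half, which creates $d$, followed by a pass over $J$ with step $\alpha$ and zero input.

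Both (16) and (17) are therefore sums of $O(1)$ terms. Each term is a bounded multiple of a composition of at most two passes, applied to $b$. By Sec. A.2, $O(1+Ps\|b\|^2)$ shots give covariance at most $\mathbb I/(Ps)$.

Summing independent estimates over the $P$ values of $r$ and dividing by $\sqrt{\alpha_i}$ gives (7). Each shot costs $m_\ell\operatorname{polylog}T$. Summing over the blocks and over $i$ and $r$ gives the stated time. ∎

## B Proof of Theorem 2(b)

We keep the notation $v_j$, $L$ and $P$ of Sec. 4.

### B.1 Finding a large overlap

Let $u=\sum_bu_bv_b$ have known coefficients with $\sum_b|u_b|\le2\Lambda$. Suppose that all the indices $b$ lie in an interval $I$, and let $J\subseteq I$ be a subinterval. We want to find $j\in J$ for which $\langle v_j,u\rangle$ is large.

With probability $|u_b|/(2\Lambda)$, prepare

$$\big(|0\rangle|0\rangle+\operatorname{sign}(u_b)|1\rangle W_jv_b\big)/\sqrt2$$

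at the first time $j$ of $J$. This requires only the controlled gates between $b$ and $j$, run forwards or backwards. With the remaining probability, prepare $|0\rangle|0\rangle$. As we advance through $J$ with controlled gates, the observable $X\otimes|0\rangle\langle0|$ has mean $\mu_j=\langle v_j,u\rangle/(2\Lambda)$ at time $j$.

The next lemma is a form of threshold search [14]. We include a proof to make the gate count explicit.

**Lemma 4.** Suppose that some $\mu_j\ge\mu>0$. One sweep through $J$ with $r=O(\log^2T/\mu^2)$ copies returns, with probability bounded below by a positive constant, an index with $\mu_j\ge\mu/2$.

*Proof*—Work in the Heisenberg picture, and let $|\Omega\rangle$ purify the $r$ copies. Let $A_j$ be the sum of the $r$ observables at time $j$. Put

$$E_j=\varphi(A_j),\qquad\varphi(t)=c_0\min\big\{1,\exp[(t-3\mu r/4)/\sqrt r]\big\},\qquad c_0=10^{-4}.$$

At each time, measure with Kraus operators $\sqrt{E_j}$ and $N_j=\sqrt{1-E_j}$. Stop at the first outcome of the former kind. To implement this measurement, compute the sum $A_j$, rotate an ancilla and uncompute. With the counters of App. A, this takes $r\operatorname{polylog}(rT)$ gates.

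The variable $Y=(A_j-r\mu_j)/\sqrt r$ satisfies $\mathbb E|Y|\le1$ and $\mathbb E\exp(tY)\le\exp(t^2/2)$. The function $\log\varphi$ is $1/\sqrt r$-Lipschitz. Writing $b_j=\langle\Omega|E_j|\Omega\rangle$, we get

$$b_j\ge\varphi(r\mu_j)/\mathrm e,\qquad\|E_j\Omega\|\le\sqrt2\,\mathrm e\,\varphi(r\mu_j)\le11b_j .$$

If $\mu_j\ge\mu$, then $b_j\ge c_0/\mathrm e$. If $\mu_j<\mu/2$, then $b_j\le c_0\exp(1/2-\mu\sqrt r/4)$, which is at most $c_0/(10T)$ for our choice of $r$.

Take the shortest prefix of $J$ on which $\sum b_j\ge c_0/\mathrm e$. This sum is at most $2c_0$, and the indices with $\mu_j\ge\mu/2$ contribute at least $c_0/4$ to it. Numbering the times of $J$ from one, we have

$$N_{j-1}\cdots N_1\Omega=\Omega-\sum_{i<j}N_{j-1}\cdots N_{i+1}(1-N_i)\Omega .$$

The map from an input vector to the list of its subsequent stopping amplitudes is a contraction. On the chosen prefix, the actual list of stopping amplitudes therefore differs from $(\sqrt{E_j}\Omega)_j$ by at most

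$$\sum_i\|(1-N_i)\Omega\|\le\sum_i\|E_i\Omega\|\le22c_0 .$$

The success probability is at least $(\sqrt{c_0}/2-22c_0)^2>0$. ∎

Now set $\mu=\eta/(2\Lambda)$. Repeat the sweep for both $u$ and $-u$. Estimate the mean at each candidate to accuracy $\mu/8$ on fresh copies, and accept it if the estimate is at least $3\mu/8$.

Except with probability $\delta'$, this procedure either finds an index and a sign with $\pm\langle v_j,u\rangle\ge\eta/4$, or correctly reports that $|\langle v_j,u\rangle|\le\eta$ throughout $J$. It takes time $|I|\operatorname{poly}(\Lambda/\eta,\log(T/\delta'))$.

### B.2 The hierarchy

Put $\eta=\epsilon/P$, $\Lambda=4\mathrm e^2/\eta$ and $\varrho_\ell=(1+1/P)^\ell$. For each block $J$ of level $\ell$, we construct a vector $w_J=\sum_{b\in J}c_bv_b$ such that

$$\sum_b|c_b|\le\Lambda,\qquad\|w_J\|\le\varrho_{\ell+1},\qquad|\langle v_j,w_I-w_J\rangle|\le\eta\quad(j\in J).$$

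Here $I$ is the parent of $J$. For the top block we take $I=\{0,\dots,T\}$ and $w_I=v_0$.

Start from $w=0$ and apply the search to $u=w_I-w$. If it finds nothing, set $w_J=w$. Otherwise add $\pm(\eta/4)v_j$ to $w$, with the sign found. This decreases $\|w_I-w\|^2$ by at least $\eta^2/16$.

After each update, estimate $\|w\|$ to accuracy $1/(4P)$. This can be done by sampling pairs $b,b'$ with probability proportional to $|c_bc_{b'}|$ and performing Hadamard tests for $\langle v_b,v_{b'}\rangle$. It takes time $|J|\operatorname{poly}(\Lambda,P,\log(1/\delta'))$.

If the estimate $\hat\varrho$ exceeds $\varrho_\ell(1+1/(2P))$, multiply $w$ by $\varrho_\ell(1+1/(2P))/\hat\varrho$. In either case $\|w\|\le\varrho_{\ell+1}$ afterwards. A rescaled vector still has norm at least $\varrho_\ell\ge\|w_I\|$, so rescaling does not increase its distance from $w_I$. We then repeat the search.

The initial squared distance is at most $\mathrm e^2$, so there are at most $16\mathrm e^2/\eta^2$ updates. This gives $\sum_b|c_b|\le\Lambda$. We abort if the number of updates is exceeded, and choose $\delta'=\delta/\operatorname{poly}(T,1/\epsilon)$ so that all subroutines succeed with probability at least $1-\delta$.

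At a block $\{j\}$ we have $w_{\{j\}}=c_jv_j$. Adding the errors over the $P$ levels gives $|c_j-f_j|\le P\eta=\epsilon$. The block lengths sum to $T$ at each level, so the total time is $T\operatorname{poly}(\log(T/\delta),1/\epsilon)$. At most $\operatorname{poly}(\log T,1/\epsilon)$ copies are held at once. ∎
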